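# Automatic continuity of convex functions on a class of infinite dimensional Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every infinite dimensional Banach space carries discontinuous convex functions. We show that curvature can remove them. Suppose that the Jacobi operators at a point $p$ of a Riemannian Hilbert manifold satisfy an explicit algebraic condition. Then a convex function finite at $p$ is Lipschitz near $p$ as soon as its Dini derivative at $p$ is less than $+\infty$ in every direction. Moreover, every sequence that stays close to $p$ and converges to it at a sufficiently fast power rate lies in the convex hull of three points. For analytic metrics the order of the exponent is optimal. The condition holds everywhere on certain arbitrarily small homogeneous deformations of infinite dimensional hyperbolic space. It also holds everywhere for an open dense set of uniformly positive metrics with bounded derivatives on an infinite dimensional Hilbert space.

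*Keywords:* Convex functions; Automatic continuity; Dini derivative; Convex hull; Hilbert manifolds

## 1. Introduction

A real valued convex function on $\mathbb R^n$ is locally Lipschitz. In infinite dimensions a regularity hypothesis is normally added. For example, Azagra, Ferrera and López-Mesas [1, Proposition 5.2] proved that a *locally bounded* convex function on a Riemannian Hilbert manifold is locally Lipschitz.

Ferreira [5] quotes this result when characterizing convexity through the Dini derivative. He observes that in $\mathbb R^n$ local boundedness comes from surrounding a point by a simplex, and that he knows no Riemannian version of this argument. He concludes by pointing out that his results are confined to locally Lipschitz functions and finite dimensional manifolds. Brunel and Pansu [2] have since carried out the simplex argument in finite dimensions. In discussing extensions they assume local compactness, because infinite dimensional normed spaces have discontinuous linear functions.

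The purpose of this paper is to show that, on many manifolds, the restrictions on the function and on the dimension can be dropped together. We single out points, called *paradoxical*, by a condition on the curvature and its derivatives in one direction, and prove the following.

- At a paradoxical point $p$, every absorbing convex set is a neighborhood of $p$. Hence every convex function finite near $p$ is Lipschitz near $p$, with no assumption of boundedness, semicontinuity or measurability.
- At such a point a triangle replaces the simplex. For small $r$, every sequence with $d(x_k,p)\le c(r)k^{-K\ln(1/r)}$ lies in the convex hull of three points of $B_r(p)$. For analytic metrics this fails when $K\le 1/6$.
- There are homogeneous infinite dimensional Hadamard manifolds, with curvature arbitrarily close to $-1$, whose points are all paradoxical. In constant curvature $-1$, by contrast, automatic continuity fails.
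- All points are paradoxical for an open dense set of uniformly positive metrics with bounded derivatives on an infinite dimensional Hilbert space.

To our knowledge, these are the first infinite dimensional Riemannian manifolds on which every convex function is continuous in the interior of its domain.

The closest geometric work is that of Lytchak and Petrunin [13]. They showed that, for a generic metric in finite dimensions, a connected convex set either lies in a geodesic or has interior points. We borrow their idea of extracting Jacobi operators and their derivatives from convexity along a geodesic. Goodwin [7] constructed three points with noncompact closed convex hull in a Hadamard space; see also [12]. Our problem is different, since the hull itself must contain a sequence given in advance. On the analytic side, Johnson [8] obtained automatic continuity for homomorphisms of operator algebras by repeatedly splitting a space in two, and we use a nonlinear form of this device. Our three point theorem is analogous to Galvin's theorem [6] that countably many permutations of an infinite set lie in a group generated by two permutations.

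Section 1.1 fixes the terminology. Section 2 introduces paradoxical points, and Section 3 proves automatic continuity. Section 4 contains the three point theorem and the matching lower bound. The examples are constructed in Section 5, and Section 6 records what remains open.

### 1.1. Notation and auxiliary results

Throughout, $M$ is a connected metrizable $C^\infty$ manifold modelled on a real Hilbert space. It carries a smooth Riemannian metric that induces the topology of each tangent space. Finite products of normed spaces have the maximum norm, and all operators are bounded.

We use the following standard facts; see [9,10]. Each $p\in M$ is the center of an open ball $W$, covered by normal coordinates at $p$, with these properties. There is $\iota>0$ such that geodesics of length at most $\iota$ issuing from $W$ exist and are minimal. Any $x,y\in W$ are joined by exactly one minimal geodesic $t\mapsto[x,y]_t$, $t\in[0,1]$, which lies in $W$ and depends smoothly on $(x,y,t)$. The derivative of $[x,y]_t$ in the direction $(\xi,\eta)$ is the value at $t$ of the Jacobi field with end values $\xi,\eta$. When $x=y$ this is $(1-t)\xi+t\eta$. We write $m(x,y)=[x,y]_{1/2}$.

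As in [5], a set is *convex* if it contains all minimal geodesics between its points. The smallest convex set containing $A$ is $\operatorname{conv}A$; no closure is taken. A function $f:M\to(-\infty,+\infty]$ is *convex* if it is convex along every minimal geodesic. Its sublevel sets are then convex. For any function $f$ finite at $p$, the *Dini derivative* is
$$f'(p,w)=\liminf_{t\to0^+}\frac{f(\exp_ptw)-f(p)}{t}.$$
It is *monotone* if $t\mapsto f'(\sigma(t),\sigma'(t))$ is nondecreasing for every minimal geodesic $\sigma$.

**Lemma 1.** *Let $f$ be convex and finite on a connected open set $U$. If $f$ is bounded above near one point of $U$, then it is locally Lipschitz on $U$.*

**Proof.** The argument is classical. Let $U_0$ be the open set of points of $U$ near which $f$ is bounded above, and let $p\in U\cap\overline{U_0}$. Take a small $w$ with $x_0=\exp_pw\in U_0$, and put $y=\exp_p(-w)\in U$. The derivative of $m(\cdot,y)$ at $x_0$ is close to $\frac12I$ in a chart. So this map sends neighborhoods of $x_0$ to neighborhoods of $p$. Since $2f(m(x,y))\le f(x)+f(y)$, we get $p\in U_0$. Thus $U_0=U$.

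Now let $f\le b$ on a small ball $B_{2\varepsilon}(p)$. Convexity along geodesics through $p$ gives $f\ge2f(p)-b$ there. For distinct $x,y\in B_\varepsilon(p)$, prolong the geodesic from $x$ to $y$ by a length $\varepsilon$. Convexity along it gives $f(y)-f(x)\le2(b-f(p))\,d(x,y)/\varepsilon$. □

We also use the stability of surjectivity. If $T$ has a right inverse $U$ and $\|T'-T\|\le1/(2\|U\|)$, then $T'$ has the right inverse $U(T'U)^{-1}$, of norm at most $2\|U\|$.

## 2. Paradoxical points

This section introduces the curvature condition and turns it into a construction that produces three points from two.

**Definition 1.** A unital algebra of operators on a Hilbert space $N\neq\{0\}$ is *paradoxical* if it contains $T_1,T_2$ such that $\xi\mapsto(T_1\xi,T_2\xi)$ maps $N$ onto $N\times N$.

This forces $\dim N=\infty$. By the stability of surjectivity, an algebra is paradoxical if and only if its norm closure is.

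Let $v\in T_pM$ be a unit vector, $\gamma(s)=\exp_psv$ and $N=v^\perp$. Identify the tangent spaces along $\gamma$ by parallel translation. Let $R(s)$ be the operator $R(\cdot,\gamma'(s))\gamma'(s)$ on $N$, so that normal Jacobi fields solve $J''+R(s)J=0$. The *Jacobi operators* of $v$ are $R_j=R^{(j)}(0)$, $j\ge0$.

**Definition 2.** The point $p$ is *paradoxical* if, for some unit vector $v\in T_pM$, the unital algebra generated by $R_0,R_1,\dots$ is paradoxical.

For the rest of this section we fix such $p$ and $v$. For small $s$ put
$$w_s(x)=m\big(m(x,\gamma(2s)),\gamma(-s)\big),\qquad x\in W.$$
Then $w_s(p)=p$. A Jacobi field with normal end values is normal, so $Dw_s(p)$ preserves $N$. Its restriction $A(s)$ to $N$ is smooth in $s$.

**Lemma 2.** *Each $R_j$ is a polynomial in the operators $A^{(i)}(0)$, $i\ge0$.*

**Proof.** We have $A(s)\xi=J_2(0)$, where $J_1$ and $J_2$ solve $J''(\tau)+s^2R(s\tau)J(\tau)=0$ with
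$$J_1(0)=\xi,\quad J_1(2)=0,\qquad J_2(-1)=0,\quad J_2(1)=J_1(1).$$
On an interval of length two with midpoint $a$, the Dirichlet Green function of $-d^2/d\tau^2$, evaluated at $a$, is $\frac12(1-|\tau-a|)$. Solving both problems by Neumann series gives
$$A(s)=\tfrac14I+s^2\int k(\tau)R(s\tau)\,d\tau+\sum_{n\ge2}s^{2n}\int k_n(\tau_1,\dots,\tau_n)R(s\tau_1)\cdots R(s\tau_n)\,d\tau_1\cdots d\tau_n.$$
The $k_n$ are scalar kernels, independent of $s$, whose $L^1$ norms grow at most geometrically, and
$$8k(\tau)=(2-\tau)(1-|\tau-1|)_++(1+\tau)(1-|\tau|)_+.$$
Hence the Taylor coefficient of $s^{j+2}$ in $A(s)$ is
$$\frac1{j!}\Big(\int k(\tau)\tau^j\,d\tau\Big)R_j+\text{a polynomial in the }R_i\text{ with }i<j.$$
The integral is positive, because $k$ vanishes outside $(-2,2)$ and $k(\tau)>k(-\tau)\ge0$ for $0<\tau<2$. Induction on $j$ finishes the proof. □

For small $r>0$, let $\mathcal W_r$ be the smallest family of maps $W\to W$ that

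- contains the identity, the constant map $\gamma(0)$, and all $w_s$ with $|s|\le r/2$;
- is closed under composition and under $(u,u')\mapsto[u,u']_t$ for $t\in[0,1]$.

Each $u\in\mathcal W_r$ is smooth, fixes $p$, has a derivative at $p$ that preserves $N$, and satisfies
$$u(x)\in\operatorname{conv}\{x,\gamma(-r),\gamma(r)\}.\tag{1}$$
The set $\mathcal S_r=\{Du(p)|_N:u\in\mathcal W_r\}$ is convex, is closed under products, and contains $0$ and $I$. For small $r$ its elements have norm at most one, since $A(0)=\frac14I$.

**Lemma 3.** *There is $\nu>0$ such that, for all small $r$, there are $u_0,u_1,u_2\in\mathcal W_r$ with the following property. If $A_i=Du_i(p)|_N$, then*
$$(A_1-A_0,\;A_2-A_0):N\to N^2$$
*has a right inverse of norm at most $r^{-\nu}$.*

**Proof.** Take $T_1,T_2$ as in Definition 1. By Lemma 2 they are polynomials in $A(0),\dots,A^{(n)}(0)$ for some $n\ge1$. Put $h=r/(2n)$, and in these polynomials replace $A^{(j)}(0)$ by
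$$h^{-j}\sum_{l=0}^j(-1)^{j-l}\binom jlA(lh).$$
The resulting operators $T_i'$ tend to $T_i$ as $r\to0$. So, for small $r$, the pair $(T_1',T_2')$ has a right inverse bounded independently of $r$.

Each $T_i'$ is a linear combination of elements of $\mathcal S_r$. The absolute values of the coefficients sum to at most $r^{-\mu}$, with $\mu>0$ independent of $r$. Since $\mathcal S_r$ is convex and contains $0$, we can write $T_i'=r^{-\mu}(P_i-Q_i)$ with $P_i,Q_i\in\mathcal S_r$. The operators
$$A_0=\tfrac12(Q_1+Q_2),\qquad A_1=\tfrac12(P_1+Q_2),\qquad A_2=\tfrac12(Q_1+P_2)$$
belong to $\mathcal S_r$ and satisfy $A_i-A_0=\frac12r^\mu T_i'$ for $i=1,2$. Take $\nu=\mu+1$. □

**Corollary 1.** *Define $\Phi=(\Phi_0,\Phi_1,\Phi_2):W^2\to W^3$ by $\Phi_i(x,y)=m(u_i(x),y)$. Then:*

(i) *$\Phi_i(p,p)=p$ and $\Phi_i(x,y)\in\operatorname{conv}\{x,y,\gamma(-r),\gamma(r)\}$;*

(ii) *$D\Phi(p,p)$ maps $N^2$ onto $N^3$, with a right inverse of norm at most $6r^{-\nu}$.*

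**Proof.** Item (i) follows from $u_i(p)=p$ and (1). For (ii), the system $\frac12(A_i\xi+\eta)=\zeta_i$, $i=0,1,2$, is equivalent to
$$(A_i-A_0)\xi=2(\zeta_i-\zeta_0)\quad(i=1,2),\qquad\eta=2\zeta_0-A_0\xi.$$
Apply Lemma 3. □

## 3. Automatic continuity for convex functions

Here we iterate $\Phi$ to recover infinitely many points from two geodesic rays.

**Definition 3.** A set $C$ is *absorbing at $p$* if, for each $w\in T_pM$, we have $\exp_ptw\in C$ for all sufficiently small $t\ge0$.

**Theorem 1.** *If $p$ is paradoxical, then every convex set $C$ that is absorbing at $p$ is a neighborhood of $p$.*

**Proof.** Use normal coordinates, so that $W$ is a ball in $H=T_pM$, $p=0$ and $\gamma(\tau)=\tau v$. Fix a small $r$ with $\gamma(\pm r)\in C$. Split the map of Corollary 1 as $\Phi=(\alpha,\beta)$, with $\alpha:W^2\to W^2$ and $\beta:W^2\to W$. For $k\ge1$ and $|\tau|<r$ define
$$F_k(z,\tau)=m\big(\beta(\alpha^{k-1}(z)),\tau v\big).$$
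By Corollary 1(i),
$$z\in(C\cap W)^2\quad\Longrightarrow\quad F_k(z,\tau)\in C.\tag{2}$$

Let $a$ and $b$ be the restrictions of $D\alpha(0)$ and $D\beta(0)$ to $N^2$. For $\zeta\in N^2$,
$$DF_k(0)(\zeta,\tau)=L_k\zeta+\tfrac12\tau v,\qquad L_k=\tfrac12ba^{k-1}.$$
Corollary 1(ii) gives operators $U:N^2\to N^2$ and $V:N\to N^2$ with
$$aU=I,\qquad bU=0,\qquad aV=0,\qquad bV=I.$$
Therefore $Q_k=2U^{k-1}V$ satisfies $L_kQ_k=I$ and $L_jQ_k=0$ for $j\ne k$.

Let $Y$ be the Banach space of bounded sequences $y=(y_k)$ in $H$, and let $y_k^\perp$ be the component of $y_k$ in $N$. Put
$$\rho_k=\frac{2^{-k}}{1+\|Q_k\|},\qquad Zy=\sum_k\rho_kQ_ky_k^\perp,\qquad G_k(y)=\frac{F_k\big(Zy,\,2\rho_k\langle y_k,v\rangle\big)}{\rho_k}.$$
The operator $Z:Y\to N^2$ is bounded. The map $G_k$ is smooth near $0$, with $G_k(0)=0$ and $DG_k(0)y=y_k$. Choose $t_k\in(0,1/k)$ such that $G_k$ is defined and $\|DG_k(y)-DG_k(0)\|\le\frac12$ for $\|y\|\le t_k$.

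Suppose that $C$ is not a neighborhood of $0$. Then there are $x_k\in W\setminus C$ with $\|x_k\|\le\rho_kt_k/2$. On the closed unit ball of $Y$ define
$$\Theta(y)_k=y_k-\frac{G_k(t_ky)}{t_k}+\frac{x_k}{\rho_kt_k}.$$
This map has Lipschitz constant at most $\frac12$, and $\|\Theta(0)\|\le\frac12$. It therefore preserves the ball and has a fixed point $y$. This means that
$$x_k=F_k\big(t_kZy,\;2t_k\rho_k\langle y_k,v\rangle\big)\qquad\text{for all }k.$$
Since $C$ is absorbing and $t_k\to0$, both components of $t_kZy$ lie in $C$ for large $k$. By (2), $x_k\in C$ for such $k$, a contradiction. □

**Corollary 2.** *Let $f:M\to(-\infty,+\infty]$ be convex and finite at a paradoxical point $p$. Then $f$ is Lipschitz near $p$ if and only if $f'(p,w)<+\infty$ for all $w\in T_pM$.*

**Proof.** Necessity is clear. If $f'(p,w)<+\infty$, the convex set $C=\{f\le f(p)+1\}$ contains $\exp_ptw$ for some arbitrarily small $t>0$. It then contains the segment from $p$ to this point. Thus $C$ is absorbing at $p$, and Theorem 1 and Lemma 1 apply. □

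In [5, Theorem 2], convexity is characterized under the standing assumption that $f$ is locally Lipschitz. In the next result that assumption becomes a conclusion. The equivalence of (i) and (ii) is a one dimensional fact, compare [11]; the new part is (iii).

**Theorem 2.** *Suppose that $M$ has a paradoxical point. For an arbitrary function $f:M\to\mathbb R$ the following are equivalent:*

(i) *$f$ is convex;*

(ii) *$f'$ is finite on $TM$ and monotone;*

(iii) *$f$ is convex and locally Lipschitz.*

**Proof.** Assume (i). Convexity and finiteness give $f'<+\infty$, so Corollary 2 and Lemma 1 yield (iii).

Assume (iii). Then $f'$ is finite. Along every geodesic $f$ is locally convex, so its right derivative is nondecreasing. This is (ii).

Assume (ii), let $\sigma:[0,1]\to M$ be a minimal geodesic, and put $\varphi=f\circ\sigma$. Since $f'(\sigma(t),\pm\sigma'(t))>-\infty$, the function $\varphi$ is lower semicontinuous. By monotonicity, its lower right derivative is less than some constant $L$. For $s<t$, the set
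$$\{\tau\in[s,t]:\varphi(\tau)\le\varphi(s)+L(\tau-s)\}$$
is closed and nonempty, and the derivative bound prevents its maximum from being less than $t$. Hence $\varphi(t)-\varphi(s)\le L(t-s)$. Applying this also to the reversed geodesic shows that $\varphi$ is Lipschitz. So $\varphi$ is an indefinite integral of the nondecreasing function $f'(\sigma,\sigma')$, and is convex. □

## 4. Convex hull of three points

In infinite dimensions the convex hull of a finite subset of $W$ is a countable union of compact sets, and so has empty interior. Thus no simplex in $W$ surrounds $p$. This section gives a substitute and shows that its rate has the right order.

**Theorem 3.** *Let $p$ be paradoxical. There are $K,r_0>0$ such that, for each $r\in(0,r_0)$, there is $c>0$ with the following property. Every sequence satisfying*
$$d(x_k,p)\le c\,k^{-K\ln(1/r)},\qquad k\ge1,$$
*is contained in the convex hull of three points of $B_r(p)$.*

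**Proof.** It suffices to find the three points in $B_{3r}(p)$, and then rename $r$ and enlarge $K$. We use normal coordinates and the maps of Section 2.

*Step 1: four points.* The map
$$(x,y,\tau_0,\tau_1,\tau_2)\mapsto\big(m(\Phi_i(x,y),\tau_iv)\big)_{i=0,1,2}$$
is defined near the origin of $N^2\times\mathbb R^3$ and takes values in $H^3$. By Corollary 1, its derivative at the origin has a right inverse of norm at most $12r^{-\nu}$. The inverse function theorem gives a smooth local right inverse fixing the origin. Let $\Psi$ denote its $(x,y)$ part.

Near $0$, the map $\Psi$ has Lipschitz constant at most $24r^{-\nu}$. The three entries of $z$ lie in the convex hull of $\gamma(\pm r)$ and the two entries of $\Psi(z)$. The map
$$\widehat\Psi(y_1,\dots,y_5)=\Psi\big(\Psi(\Psi(y_1,y_2,y_3),y_4),y_5\big)$$
has the same hull property for five entries. On a small closed ball of radius $\varepsilon$ about $0$, it has Lipschitz constant at most $L=(24r^{-\nu})^3$.

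Put $\kappa=\log_2(2L)=O(\ln(1/r))$, and suppose that $\|x_k\|\le(\varepsilon/L)k^{-\kappa}$. Consider sequences $(z_k)$ in $H^2$ with the norm $\sup_kk^\kappa\|z_k\|$. Since $L2^{-\kappa}=\frac12$, the map
$$(z_k)_{k\ge1}\mapsto\big(\widehat\Psi(z_{2k},z_{2k+1},x_k)\big)_{k\ge1}$$
preserves the closed ball of radius $\varepsilon$ and is a contraction on it. Let $(z_k)$ be its fixed point. By induction on $k$, the entries of all $z_k$, and hence all $x_k$, lie in the convex hull of $\gamma(\pm r)$ and the two entries of $z_1$. Here $\|z_1\|\le\varepsilon$, and $\varepsilon$ may be taken as small as we wish.

*Step 2: three points.* We show that $\gamma(-r)$, $\gamma(r)$ and any two points close enough to $p$ lie in the convex hull of three points.

For $a=(a_-,a_+)$ near $(\gamma(-2r),\gamma(2r))$, let $\gamma_a:[-2r,2r]\to W$ be the minimal geodesic from $a_-$ to $a_+$. Fix an expression for each $u_i$ in terms of the generators of $\mathcal W_r$, and replace $\gamma$ in it by $\gamma_a$. This gives a map $u_i^a$ that fixes $\gamma_a(0)$. Put $b^i_\pm=m(u^a_i(x),a_\pm)$ and
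$$\Lambda(a,x,\tau_1,\tau_2)=\big(b^0_-,\;b^0_+,\;[b^1_-,b^1_+]_{1/2+\tau_1},\;[b^2_-,b^2_+]_{1/2+\tau_2}\big).$$
This map is smooth, and its four entries lie in $\operatorname{conv}\{a_-,a_+,x\}$. At $a_\pm=\gamma(\pm2r)$, $x=p$, $\tau_i=0$, its value is $(\gamma(-r),\gamma(r),p,p)$. It is enough to show that its derivative there is onto, since $\Lambda$ is then open at this point.

Variations of $a$ correspond to Jacobi fields $J$ along $\gamma$. Let $x$ vary by $J(0)+\xi$ with $\xi\in N$. Differentiating $u_i^a(\gamma_a(0))=\gamma_a(0)$ shows that $u_i^a(x)$ varies by $J(0)+A_i\xi$. Hence $b^i_\pm$ varies by
$$\dot b^i_\pm=J(\pm r)+P_\pm A_i\xi,$$
where $P_\pm$ is the derivative of $m(\cdot,\gamma(\pm2r))$ at $p$.

Let $\mathcal M$ be the derivative of $m$ at $(\gamma(-r),\gamma(r))$, and put $S\xi=\mathcal M(P_-\xi,P_+\xi)$. The operator $S$ preserves $N$ and tends to $\frac12I$ as $r\to0$, so it is invertible on $N$ for small $r$. The last two entries of $\Lambda$ vary by
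$$\mathcal M(\dot b^0_-,\dot b^0_+)+S(A_i-A_0)\xi+2r\dot\tau_iv,\qquad i=1,2.$$
Given a target $(\eta_-,\eta_+,\zeta_1,\zeta_2)$, Lemma 3 lets us choose $\xi,\dot\tau_1,\dot\tau_2$ with
$$S(A_i-A_0)\xi+2r\dot\tau_iv=\zeta_i-\mathcal M(\eta_-,\eta_+),\qquad i=1,2.$$
Then choose $J$ with $J(\pm r)=\eta_\pm-P_\pm A_0\xi$. This variation is mapped to the target. □

Two points would not suffice, as their hull in $W$ is a segment. The next theorem shows that the order $\ln(1/r)$ of the exponent cannot be lowered for any analytic metric. Its proof uses an expansion indexed by trees, in the spirit of Butcher [3].

**Theorem 4.** *Let $M$ be infinite dimensional, with a metric that is real analytic in a chart around $p$. There is $r_1>0$ with the following property. If $0<r<r_1$, $c>0$ and $0<\kappa\le\frac16\ln(1/r)$, then some sequence with $d(x_k,p)\le ck^{-\kappa}$ is not contained in the convex hull of any three points of $B_r(p)$.*

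**Proof.** Let the chart take values in $H$, with $p=0$. Near $0$ the geodesic equation has the form
$$\sigma''=\sum_{d\ge2}\Gamma_d(\sigma,\dots,\sigma,\sigma',\sigma'),$$
where $\Gamma_d:H^d\to H$ is $d$-linear and $\|\Gamma_d\|\le C_0^{d-1}$ for some constant $C_0$.

We first build a model of this equation that does not depend on the metric. Let $\mathcal T$ be the set of formal expressions obtained from the letters $1,2,3$ by repeatedly forming brackets $(\tau_1\cdots\tau_d)$ with $d\ge2$. Let $|\tau|$ be the number of letters in $\tau$. An expression with $|\tau|\le n$ is a string of length at most $3n$ in five symbols. So there are at most $6^{3n}=216^n$ of them.

On $X=\ell^2(\mathcal T)$ define $d$-linear maps by $\mu_d(e_{\tau_1},\dots,e_{\tau_d})=e_{(\tau_1\cdots\tau_d)}$. They have norm one. For $\|y\|<1$ consider the equation
$$y''=\sum_{d\ge2}\mu_d(y,\dots,y,y',y').\tag{3}$$
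The map $(y(0),y'(0))\mapsto(y(0),y(1))$ has invertible derivative at the origin. So there is an absolute constant $\varepsilon\in(0,\frac12)$ such that any two points of $D=\{\|y\|\le\varepsilon\}$ are joined by a solution on $[0,1]$ with $\|y\|\le\frac12$ and $\|y'\|\le1$. Along such a solution,
$$\tfrac12(\|y\|^2)''\ge\|y'\|^2\Big(1-\frac{\|y\|}{1-\|y\|}\Big)\ge0,$$
so it stays in $D$.

Now let $a_1,a_2,a_3\in B_r(p)$. Their coordinate norms are at most $C_1r$. Define $\pi$ on basis vectors by
$$\pi e_i=a_i/\varepsilon,\qquad\pi e_{(\tau_1\cdots\tau_d)}=\Gamma_d(\pi e_{\tau_1},\dots,\pi e_{\tau_d}).$$
Induction gives $\|\pi e_\tau\|\le C_0^{-1}\theta^{|\tau|}$, where $\theta=C_0C_1r/\varepsilon$. If $216\theta^2\le\frac12$, then for all $n\ge0$,
$$\sum_{|\tau|>n}\|\pi e_\tau\|^2\le2C_0^{-2}(216\theta^2)^{n+1}.\tag{4}$$
Thus $\pi$ extends to an operator $X\to H$ of norm $O(r)$, and $\pi\mu_d=\Gamma_d(\pi\,\cdot,\dots,\pi\,\cdot)$.

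For small $r$, the operator $\pi$ maps the above solutions of (3) to geodesics in $W$ of length less than $\iota$. These are the unique minimal geodesics between their ends. Hence $\pi(D)$ is convex, and it contains $a_1,a_2,a_3$. By (4), the hull of these points lies within $C_0^{-1}(15\theta)^n$ of a subspace $H_n$ of dimension at most $216^n$.

Take an orthonormal sequence $(h_k)$ in $H$. Put $x_k=c'k^{-\kappa}h_k$, with $c'>0$ so small that $d(x_k,p)\le ck^{-\kappa}$. The squared norms of the projections of the $h_k$ onto $H_n$ sum to at most $216^n$. So some $k\le2\cdot216^n$ has $\operatorname{dist}(h_k,H_n)\ge1/\sqrt2$. If all $x_k$ lie in the hull, then
$$c'(2\cdot216^n)^{-\kappa}/\sqrt2\le C_0^{-1}(15\theta)^n\qquad\text{for all }n.$$
Letting $n\to\infty$ gives
$$\kappa\ln216\ge\ln(1/r)-\ln(15C_0C_1/\varepsilon).$$
Since $\ln216<6$, this is impossible for small $r$. □

## 5. Manifolds whose points are all paradoxical

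This section provides manifolds to which the preceding results apply. The building block is a pair of isometries with orthogonal ranges, as in the algebras of Cuntz [4].

Let $N$ be any infinite dimensional real Hilbert space. Write $N=F^4$, where $F$ is a complex Hilbert space regarded as a real one. Choose complex linear isometries $V_1,V_2:F\to F$ with orthogonal ranges, and let them act diagonally on $N$. With $E_{jk}$ denoting the $4\times4$ matrix units, define the symmetric operators
$$X_j=E_{j,j+1}+E_{j+1,j}\quad(j=1,2,3),$$
$$X_4=V_1E_{13}+V_1^*E_{31},\qquad X_5=V_2E_{24}+V_2^*E_{42}.$$

**Lemma 4.** *There is $\eta>0$ such that every unital algebra containing operators within $\eta$ of $X_1,\dots,X_5$ is paradoxical.*

**Proof.** We have $X_j^2=E_{jj}+E_{j+1,j+1}$ for $j\le3$, and $X_1^2X_2^2=E_{22}$. So all $E_{jj}$, and then all $E_{jk}$, are polynomials in $X_1,X_2,X_3$. Furthermore,
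$$V_1^*=\sum_jE_{j3}X_4E_{1j},\qquad V_2^*=\sum_jE_{j4}X_5E_{2j}.$$
The pair $(V_1^*,V_2^*)$ is onto, since it maps $V_1\xi_1+V_2\xi_2$ to $(\xi_1,\xi_2)$. The same polynomials, evaluated at nearby operators, still give a surjective pair. □

We also need an elementary fact, which follows from the invertibility of the Vandermonde matrix of the numbers $\pm i\omega_l$.

**(V)** Let $P(t)=\sum_{l=1}^q(U_l\cos\omega_lt+U_l'\sin\omega_lt)$ have operator coefficients and distinct positive frequencies. For fixed $n$, each $U_l$ and $U_l'$ is a real linear combination of $P^{(n)}(t),\dots,P^{(n+2q-1)}(t)$, with coefficients bounded uniformly in $t$.

Put $\Omega=i\operatorname{diag}(0,1,3,7)$ and $B(t)=e^{t\Omega}(X_1+\dots+X_5)e^{-t\Omega}$. Then, for suitable symmetric operators $Y_l$,
$$B(t)=\sum_{l=1}^5(X_l\cos\omega_lt+Y_l\sin\omega_lt),\qquad(\omega_l)=(1,2,4,3,6).$$
For small $\delta$, let $M_\delta$ be $\mathbb R\times N$ with the metric
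$$dt^2+e^{2t}\big\langle(I+\delta B(t))\,dx,dx\big\rangle.$$
The substitution $y=e^{-t}$ identifies $M_0$ with the upper half-space model of hyperbolic space. This is the infinite dimensional version of [5, Example 5].

**Theorem 5.** *For all sufficiently small $\delta\ne0$, the manifold $M_\delta$ is complete, simply connected, homogeneous and real analytic. Its sectional curvatures are $-1+O(\delta)$, uniformly, and all its points are paradoxical.*

**Proof.** Simple connectedness and analyticity are clear. The metric is bi-Lipschitz to that of $M_0$, hence complete. The maps
$$(t,x)\mapsto(t+s,\;e^{-s}e^{s\Omega}x+b),\qquad s\in\mathbb R,\ b\in N,$$
are isometries and act transitively. It therefore suffices to work at the origin. There the curvature tensor depends smoothly on $\delta$, which gives the curvature estimate.

Let $\gamma(t)=(t,0)$, $G(t)=e^{2t}(I+\delta B(t))$ and
$$S=\tfrac12G^{-1}G'=I+\tfrac\delta2B'+O(\delta^2).$$
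This expansion may be differentiated in $t$. The curve $\gamma$ is a unit speed geodesic. In these coordinates, the covariant derivative along $\gamma$ is $\xi'+S\xi$ for a normal vector field $\xi$, and $Z'+SZ-ZS$ for a field $Z$ of operators on $N$.

Constant normal fields are Jacobi fields, because translations in $x$ are isometries. Hence the curvature operator along $\gamma$ is
$$-(S'+S^2)=-I-\delta P+O(\delta^2),\qquad P=B'+\tfrac12B''.$$
The commutators that arise in its covariant derivatives are $O(\delta^2)$, since both factors are scalar at $\delta=0$. Thus
$$R_0+I=-\delta P(0)+O(\delta^2),\qquad R_j=-\delta P^{(j)}(0)+O(\delta^2)\quad(1\le j\le9).$$
The two coefficients of $P$ at frequency $\omega_l$ are obtained from $X_l,Y_l$ by a real matrix of determinant $\omega_l^2+\omega_l^4/4\neq0$. By (V), the unital algebra generated by the $R_j$ contains $X_l+O(\delta)$ for $l=1,\dots,5$. Lemma 4 completes the proof. □

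The manifold $M_\delta$ is a Hadamard manifold, so it has many convex functions, including all distance functions from points [10]. For small $\delta\neq0$, Theorems 1–4 apply to it. The situation at $\delta=0$ is the opposite.

**Example 1.** Let $\ell$ be a discontinuous linear functional on $N$, and put $f(t,x)=e^t|\ell(x)|$ on $M_0$. The vector $e^tx$ is a linear function of the ambient coordinates in the hyperboloid model. Along a unit speed geodesic it therefore equals $a\cosh s+b\sinh s$ for some $a,b\in N$. So $f$ restricts to $|h|$, where $h''=h$, and such a function is convex. Thus $f$ is convex, with finite and monotone Dini derivative, yet it is unbounded on every nonempty open set. The curvature hypothesis therefore cannot be omitted from Theorems 1 and 2.

Finally, we show that the behavior in Theorem 5 is typical. Let $H$ be an infinite dimensional Hilbert space. Let $\mathcal G$ be the set of smooth metrics $G$ on $H$ such that $G$ and each of its derivatives are bounded, and $G\ge cI$ for some $c>0$. Give $\mathcal G$ the topology of uniform convergence of $G$ and of each derivative. All these metrics are complete.

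**Theorem 6.** *The metrics for which every point of $H$ is paradoxical contain an open dense subset of $\mathcal G$.*

**Proof.** Write $H=\mathbb Re\oplus N$ orthogonally, with $\|e\|=1$, and put $t=\langle x,e\rangle$. Let $X_0$ be the identity of $N$, and let
$$P(t)=\sum_{l=0}^5X_l\cos((l+1)t),$$
extended by zero on $e$. Fix $G_0\in\mathcal G$ and $n\ge1$. Let $\mathcal U_\lambda$ be the set of $G\in\mathcal G$ with
$$\|G-G_0-\lambda^{-n}P(\lambda t)\|_{C^{n+12}}<1/\lambda.$$
For large $\lambda$ this set is open and nonempty, and its elements are within $O(1/\lambda)$ of $G_0$ in $C^{n-1}$. Since $n$ is arbitrary, it suffices to show that, for large $\lambda$, every point $x$ is paradoxical for every $G\in\mathcal U_\lambda$. All estimates below are uniform in $x$ and $G$.

Let $N_x$ be the $G(x)$-orthogonal complement of $e$. The orthogonal projection of $H$ onto $N$ restricts to an isomorphism $q:N_x\to N$ with uniformly bounded inverse. On $N_x$ we have $G(\xi,\xi)=\langle\widehat Gq\xi,q\xi\rangle$, where $\widehat G$ is symmetric and $C_0^{-1}I\le\widehat G\le C_0I$.

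The operator $\mathcal R_j=(\nabla^j_{e,\dots,e}R)(\cdot,e)e$ on $N_x$ is a positive multiple of the $j$th Jacobi operator in the direction $e$. Differentiating the coordinate formula for curvature gives
$$G(\mathcal R_j\xi,\xi)=\tfrac12\partial_e^j\big[2\partial_e\partial_\xi G(e,\xi)-\partial_e^2G(\xi,\xi)-\partial_\xi^2G(e,e)\big]+\cdots.\tag{5}$$
There are finitely many omitted terms. Each is a composition of $G$, $G^{-1}$ and at least two derivatives of $G$, whose positive orders $i_1,i_2,\dots$ sum to $j+2$.

Let $n+1\le j+2\le n+12$. A derivative of $G$ of order $i\le n+12$ is $O(\lambda^{(i-n)_+})$. In each omitted term $\sum_a(i_a-n)_+\le j+1-n$, so these terms are $O(\lambda^{j+1-n})\|\xi\|^2$. Since $Pe=0$, the oscillating part of $G$ enters the bracket in (5) only through the middle term. Polarizing (5), we obtain
$$-2\lambda^{n-j-2}\,q\mathcal R_jq^{-1}=\widehat G^{-1}P^{(j+2)}(\lambda t)+O(1/\lambda).$$

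By (V), the unital algebra generated by the operators $q\mathcal R_jq^{-1}$ contains
$$Z_l=\widehat G^{-1}X_l+O(1/\lambda),\qquad l=0,\dots,5.$$
For large $\lambda$ we have $\|I-Z_0/C_0\|\le1-1/(2C_0^2)$. The Neumann series then places $Z_0^{-1}$ in the closure of this algebra. The closure therefore contains $Z_0^{-1}Z_l=X_l+O(1/\lambda)$, and is paradoxical by Lemma 4. So the algebra itself is paradoxical. This property is preserved by conjugation with $q$, and hence $x$ is paradoxical. □

## 6. Final remarks

Theorem 3 gives local upper bounds even without convexity of the function. Suppose that $f$ is finite near a paradoxical point $p$ and merely has convex sublevel sets. Every sequence as in Theorem 3, with $r$ small, satisfies
$$\sup_kf(x_k)\le\max\{f(a_1),f(a_2),f(a_3)\}<+\infty$$
for suitable points $a_1,a_2,a_3$. If $f$ were unbounded above on every neighborhood of $p$, we could choose such a sequence with $f(x_k)\ge k$. Hence $f$ is bounded above near $p$. This inequality plays the part that the simplex and Jensen's inequality play in the remark following [5, Proposition 2].

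We have proved only that the curvature condition is sufficient. We do not know a characterization of the Hilbert manifolds on which all convex functions are continuous in the interior of their domains. We also do not know whether the lower bound of Theorem 4 holds for all smooth metrics.

## References

[1] D. Azagra, J. Ferrera, F. López-Mesas, Nonsmooth analysis and Hamilton–Jacobi equations on Riemannian manifolds, Journal of Functional Analysis 220 (2005) 304–361.

[2] V.-E. Brunel, P. Pansu, On the continuity of geodesically convex functions on Riemannian manifolds, arXiv:2512.05621, 2025.

[3] J.C. Butcher, Coefficients for the study of Runge–Kutta integration processes, Journal of the Australian Mathematical Society 3 (1963) 185–201.

[4] J. Cuntz, Simple C\*-algebras generated by isometries, Communications in Mathematical Physics 57 (1977) 173–185.

[5] O.P. Ferreira, Dini derivative and a characterization for Lipschitz and convex functions on Riemannian manifolds, Nonlinear Analysis 68 (2008) 1517–1528.

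[6] F. Galvin, Generating countable sets of permutations, Journal of the London Mathematical Society 51 (1995) 230–242.

[7] A. Goodwin, A finite set with noncompact closed convex hull in a Hadamard space, arXiv:2609.06455, 2026.

[8] B.E. Johnson, Continuity of homomorphisms of algebras of operators, Journal of the London Mathematical Society 42 (1967) 537–541.

[9] W. Klingenberg, Riemannian Geometry, second ed., de Gruyter, Berlin, 1995.

[10] S. Lang, Fundamentals of Differential Geometry, Graduate Texts in Mathematics, vol. 191, Springer, New York, 1999.

[11] D.T. Luc, S. Swaminathan, A characterization of convex functions, Nonlinear Analysis 20 (1993) 697–701.

[12] A. Lytchak, Non-compact convex hulls in CAT(0) spaces revisited, arXiv:2609.12189, 2026.

[13] A. Lytchak, A. Petrunin, About every convex set in any generic Riemannian manifold, Journal für die reine und angewandte Mathematik 782 (2022) 235–245.
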